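# Finite-Sample Accuracy of Balanced Permutation Tests for Incomplete Paired Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation tests for incomplete paired functional data are asymptotically valid under unequal covariance functions if the two groups of unpaired curves are balanced. We study their finite-sample accuracy when both groups contain exactly $m$ curves and ties are broken at random.

For independent symmetric errors, we treat every statistic that uses the unpaired curves only through their mean difference. With $\ell=\log(4/\alpha)$, its type I error differs from $\alpha$ by at most $36\,\alpha\,\ell(\ell+\log m)/m$, provided that $\ell(\ell+\log m)\le m/90$. No moment, smoothness or dimension condition is needed, and the supremum norm attains this order in the worst case.

Point-wise studentization introduces a dependence on the dimension. For Gaussian curves on $d$ grid points with two arbitrary covariance functions, the supremum-type test has level error $O(\log^2(dm)/m)$. Every test that is monotone in the squared Welch statistics, including the integral-type test, has level error $O(\sqrt d\log(dm)/m)$. Conversely, the type I errors of the supremum- and integral-type tests can tend to one if $\log d/\sqrt m\to\infty$ and $d/m^2\to\infty$, respectively.

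**Keywords:** Behrens–Fisher problem, Hypercontractivity, Missing data, Permutation test, Studentization.

## 1 Introduction and Motivation

Permutation tests are exact for exchangeable data, but they are routinely applied to groups with different covariances. For scalar means there are two classical asymptotic justifications: equal group sizes (Romano, 1990, building on Hoeffding, 1952) and studentization (Janssen, 1997; Chung & Romano, 2013). Amro and Pauly (2017) carried the second over to incomplete pairs.

Baumeister et al. (2026) recently studied incomplete pairs of curves. Their tests take the supremum or the integral of point-wise $t$-type statistics. They found that point-wise studentization no longer ensures validity, whereas balanced missingness still does (their Corollary 4). For vectors of fixed dimension, the role of balance is discussed by Pollard and van der Laan (2004), Huang et al. (2006) and Chung and Romano (2016).

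All these justifications compare two Gaussian limits for a fixed distribution. They give no error bound. They also do not cover very heavy tails, the small levels that arise in multiple testing, or curves whose complexity is large relative to the sample size. The last situation is typical for functional data with few subjects.

Finite-sample results are scarcer. For scalar normal observations with unequal variances, Hagemann (2019) bounds the size of the permutation test at its most extreme critical value and calibrates other levels numerically. High-dimensional Gaussian approximations for maxima allow skewed data, with errors of order $(\log^5(dm)/m)^{1/4}$ under arbitrary correlations (Chernozhukov et al., 2022). Other work changes the resampling scheme (Arlot et al., 2010; Wang & Xu, 2022). In particular, under symmetry one obtains an exact test by pairing the unpaired curves arbitrarily and flipping signs, compare Canay et al. (2017). Our subject is the ordinary permutation test, which needs no such pairing.

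For two groups of exactly $m$ unpaired curves, we show that

1. under symmetric errors, every test based on the mean difference has level error $O(\log m/m)$, and its relative error vanishes whenever $\log(1/\alpha)=o(\sqrt m)$; both orders are optimal;
2. for Gaussian curves on $d$ points, the supremum-type test of Baumeister et al. (2026) has level error $O(\log^2(dm)/m)$ uniformly in the covariance functions, and the resulting range $\log d=o(\sqrt m)$ has the optimal order;
3. in the same Gaussian model, every monotone function of the squared Welch statistics gives an asymptotically valid test if $d=o(m^2/\log^2m)$, which is optimal up to the logarithm.

The proofs do not use a central limit theorem. Under the null hypothesis, the law of the data is invariant under reflections of the curves about their unknown common mean. A balanced relabelling acts on the mean difference like such a reflection. The reflections obtained in this way do not form a group, but they approximate averages over a group very accurately.

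For transformations that do not form a group, general guarantees cost an additional randomization or a factor of two (Ramdas et al., 2023; see also Barber & Ramdas, 2026). We avoid this loss with a technique from communication complexity, the sampling of sets by equators due to Klartag and Regev (2011).

Section 2 describes the model. Section 3 contains the error bounds, and Section 4 the settings that limit them. A discussion follows in Section 5. All proofs are given in Section A.

## 2 A Model of Incomplete Functional Pairs

Let $\mathcal T$ be a compact metric space, possibly a finite grid, and let all curves take values in $C(\mathcal T)$. We observe $n_1\ge0$ complete pairs with differences $\mathbf D=(D_1,\dots,D_{n_1})$. We also observe $n_2$ unpaired first components and $n_3$ unpaired second components, listed in this order as $y_1,\dots,y_N$. Unless stated otherwise,
$$n_2=n_3=m\ge2,\qquad N=2m.$$
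We call a random element $Z$ symmetric if $Z$ and $-Z$ have the same law. The null hypothesis of a common mean function $\eta$ is considered under the following conditions.

**Assumption 1.**

- **(A1)** For some unknown $\eta\in C(\mathcal T)$, the curves $D_1,\dots,D_{n_1},y_1-\eta,\dots,y_N-\eta$ are independent and symmetric.
- **(A2)** The set $\mathcal T$ has $d<\infty$ points. The unpaired curves of group $i\in\{1,2\}$ are Gaussian with covariance function $\gamma_i$, and $\gamma_1(t,t)+\gamma_2(t,t)>0$ for all $t$.

Under (A1), each curve may have its own distribution, and $\eta$ is only a centre of symmetry. If curves are missing completely at random and the mean functions agree, (A1) holds for every centrally symmetric bivariate error process. In (A2), the covariance matrices may be singular and need not be related to each other.

The permutation procedure swaps the components of each complete pair at random and reassigns the unpaired curves to the two groups. We encode it by a uniform draw $(\xi,w)$ from $\{\pm1\}^{n_1}\times\mathcal W$, where
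$$\mathcal W=\Big\{w\in\{\pm1\}^N:\sum_iw_i=0\Big\},\qquad \Delta_w=\sum_{i=1}^Nw_iy_i.$$
Products of vectors are taken component-wise. The permuted differences are then $\xi\mathbf D$, and $\Delta_w/m$ is the permuted difference of the unpaired means. The observed data correspond to $(\mathbf 1,s)$ with $s=(1,\dots,1,-1,\dots,-1)$.

Let $M(\xi,w)$ be a test statistic, let $M_{\rm obs}=M(\mathbf 1,s)$, and let $\Pr^*$ denote probability given the data. With an independent uniform variable $\upsilon$ on $[0,1]$, we set
$$p={\Pr}^*(M>M_{\rm obs})+(1-\upsilon){\Pr}^*(M=M_{\rm obs}),\qquad p^+={\Pr}^*(M\ge M_{\rm obs}).$$
The level error is
$$\operatorname{err}(\alpha)=|\Pr(p\le\alpha)-\alpha|,\qquad\alpha\in(0,1).$$
Since $p\le p^+$, our upper bounds on the type I error also hold for the usual $p$-value $p^+$. The letters $c,C,c_0,C_0,\dots$ denote positive absolute constants.

## 3 Statistical Methodology

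### 3.1 Mean-type statistics

We say that $M$ is of *mean type* if
$$M(\xi,w)=\Psi(\xi\mathbf D,\Delta_w)$$
for a measurable function $\Psi$. This includes all norms of the mean difference and discontinuous functionals such as the length of its longest excursion. The complete pairs may enter in any way, for instance through paired $t$-statistics. We write
$$r_m(\alpha)=\frac{\log(4/\alpha)\,\log(4m/\alpha)}{m}.$$

**Theorem 2.** *Assume (A1) and $n_2=n_3=m$. Every mean-type statistic satisfies the following bounds.*

1. *For all $\alpha$, we have $\operatorname{err}(\alpha)\le1.2\,(2m-1)^{-2/3}$.*
2. *If $r_m(\alpha)\le1/90$, then $\operatorname{err}(\alpha)\le36\,\alpha\,r_m(\alpha)$.*
3. *We have $\sup_\alpha\operatorname{err}(\alpha)\le C\log m/m$.*

The bounds do not depend on $\mathcal T$, $\Psi$, $n_1$ or the error distributions. They apply, for example, to Cauchy processes. By the second part, $\Pr(p\le\alpha)/\alpha\to1$ whenever $\log(1/\alpha)=o(\sqrt m)$. A Bonferroni correction over $\exp(o(\sqrt m))$ hypotheses is therefore asymptotically valid if (A1) holds for the true ones.

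Because (A1) does not require identical distributions, an unbalanced design can be balanced without discarding curves.

**Corollary 3.** *Assume (A1) and $2\le n_2<n_3$. Divide the second group into $n_2$ fixed blocks whose sizes differ by at most one, and replace each block by its mean. Then Theorem 2 holds for the resulting data with $m=n_2$. If the curves of the second group share a finite covariance function, the covariance of the average of the block means is at most $9/8$ times that of their overall mean.*

### 3.2 Studentized statistics

Let $\mathcal T$ have $d$ points, and let $V(t)=\sum_i(y_i(t)-\bar y(t))^2$ be the total sum of squares of the unpaired curves. For equal group sizes, the squared Welch statistic of the assignment $w$ is
$$T_w^2(t)=h(U_w(t)),\qquad U_w=\frac{\Delta_w^2}{V},\qquad h(u)=\frac{(N-2)u}{N-u},\tag{1}$$
with the conventions $0/0=0$ and $h(u)=\infty$ for $u\ge N$. We say that $M$ is of *monotone type* if
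$$M(\xi,w)=\Phi\big(\xi\mathbf D,(T_w^2(t))_{t\in\mathcal T}\big),$$
where $\Phi$ is measurable and non-decreasing in each $T_w^2(t)\in[0,\infty]$.

Let $T_\xi(t)$ be the paired $t$-statistic of $\xi\mathbf D(t)$, and fix a weight $a_n\in[0,1]$. The statistics of Baumeister et al. (2026) are
$$S=\max_tK(t),\qquad I=\frac1d\sum_tK(t),\qquad K(t)=\sqrt{a_n}\,T_\xi^2(t)+\sqrt{1-a_n}\,T_w^2(t),$$
with $a_n=0$ if there are no complete pairs. Both are of monotone type. So are the largest size and the largest mass of a cluster on which $T_w^2$ exceeds a fixed threshold.

**Theorem 4.** *Assume (A1), (A2) and $n_2=n_3=m$.*

1. *Every statistic of monotone type satisfies*
$$\sup_\alpha\operatorname{err}(\alpha)\le C\,\frac{\sqrt d\,\log(dm)}{m}.$$
2. *The supremum-type statistic $S$ satisfies*
$$\sup_\alpha\operatorname{err}(\alpha)\le C\,\frac{\log^2(dm)}{m}.$$

Thus, on grids of polynomial size, the supremum-type test is accurate to order $1/m$ up to logarithms, whatever the two covariance functions are.

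Without (A2) this can fail, see Proposition 8. A small explicit correction then restores control of the type I error.

**Corollary 5.** *Assume (A1), $n_2=n_3=m$, $|\mathcal T|=d$ and $r_m(\alpha)\le1/90$. Suppose that $b=\log(2dm/\alpha)/m<1$. For a statistic of monotone type, compute the observed value from $(1-b)U_s$ instead of $U_s$, and leave the permutation distribution unchanged. The resulting test has type I error at most $\alpha(1+37r_m(\alpha))$.*

Two consequences are useful in practice.

*Monte Carlo $p$-values.* With $B$ random permutations, the usual estimate has the conditional law of $(1+\operatorname{Bin}(B,p^+))/(B+1)$. It is at most $\alpha$ with probability $\Pr(p^+<\upsilon_{(k)})$, where $k=\lfloor\alpha(B+1)\rfloor$ and $\upsilon_{(k)}$ is the $k$-th smallest of $B$ independent uniform variables ($\upsilon_{(0)}=0$). As $\operatorname E\upsilon_{(k)}\le\alpha$, this probability is at most $\alpha+\sup_\beta\operatorname{err}(\beta)$.

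*Local inference.* Suppose that the mean functions agree only on a subset $\mathcal T_0$ of the grid, and that each $K(t)$ is referred to the permutation distribution of $S$. A false rejection implies that the test restricted to $\mathcal T_0$ rejects. If (A1) and (A2) hold on $\mathcal T_0$, the family-wise error rate is therefore at most $\alpha+C\log^2(dm)/m$.

## 4 Least Favourable Settings

All examples in this section have $n_1=0$. They are stated for $p^+$ and hence apply to $p$ as well. We begin with the order in Theorem 2.

**Theorem 6.** *There are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $\alpha_0\in(0,c]$ and $r_m(\alpha_0)\le c$. Then there are a level $\alpha\in[\alpha_0/8,\alpha_0]$, a finite grid, and bounded curves satisfying (A1), identically distributed within groups, such that the test based on $\max_t|\Delta_w(t)|$ has*
$$\Pr(p^+\le\alpha)\ge\alpha+c\,\alpha\,r_m(\alpha).$$

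With $\alpha_0=c$, it follows that the worst case of $\sup_\alpha\operatorname{err}(\alpha)$ in Theorem 2 has exact order $\log m/m$. Moreover, the relative error need not vanish when $\log(1/\alpha)$ is of order $\sqrt m$.

For studentized statistics, the dimension matters even for Gaussian data.

**Theorem 7.** *Let $n_2=n_3=m\to\infty$ and $d=d_m$. In each of the following cases, there are covariance functions such that (A1) and (A2) hold and $\Pr(p^+\le\alpha)\to1$ for every $\alpha\in(0,1)$:*

1. *the statistic is $S$, and $\log d/\sqrt m\to\infty$;*
2. *the statistic is $I$, and $d/m^2\to\infty$.*

On the same data, the unstudentized tests have level error $O(\log m/m)$. The failure is therefore caused by the studentization.

Finally, neither exact balance in Theorem 2 nor (A2) in Theorem 4 can simply be dropped.

**Proposition 8.**

1. *Let $1\le n_2<n_3$ and $\alpha\ge\binom{N}{n_2}^{-1}$. Consider the permutation test based on the Euclidean norm of the mean difference. The supremum of its type I error over all models satisfying (A1) and (A2) is one.*
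2. *Let $n_2=n_3=m\ge k$ and $\alpha\ge2^{1-k}$. There are curves on $2^k$ points satisfying (A1) for which the test based on $S$ rejects with probability one.*

For $\alpha=0.05$, the second part needs only $64$ grid points, however large $m$ is.

## 5 Discussion

Under symmetric errors, exact balance protects the permutation test far beyond the range of the central limit theorem. For statistics of the mean difference, the protection holds in every dimension, and we have determined its exact order. Point-wise studentization limits the admissible dimension. For Gaussian curves, the critical scales are $\log d\asymp\sqrt m$ for the supremum and, up to a logarithm, $d\asymp m^2$ for the integral.

Our results complement Corollary 4 of Baumeister et al. (2026) and do not contain it, since that result allows skewed errors and approximately equal group sizes. We have not shown that the rates in Theorem 4 are optimal below the critical dimensions, and a factor $\log^2m$ remains in the range of $d$ for the integral-type test. The constants in Theorem 4 are not explicit, and the results concern the type I error only.

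## A Proofs and Mathematical Theory

A common shift of the unpaired curves changes neither $\Delta_w$ nor $V$, so we take $\eta=0$. After an increasing transformation, all statistics may be assumed bounded.

In Sections A.2 and A.3 we handle ties as follows. The observed value is paired with $\upsilon$, each resampled value is paired with a fresh uniform variable, and pairs are ordered lexicographically. All laws then have no atoms. For $\beta\in(0,1)$, the *upper $\beta$-quantile* is the smallest threshold that is reached with probability $\beta$. In this notation $p=\Pr^*(M\ge M_{\rm obs})$, and $p\le\alpha$ holds exactly when $M_{\rm obs}$ is at least the upper $\alpha$-quantile of the permutation distribution.

We use four known results.

**(R1) Hypercontractivity** (Bonami, 1970; O'Donnell, 2014, Chapter 9). Let $f^{=k}$ be the part of degree $k$ in the Fourier expansion of $f:\{\pm1\}^N\to\mathbb R$. For $0<\rho\le1$, we have $\sum_k\rho^k\|f^{=k}\|_2^2\le\|f\|_{1+\rho}^2$.

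**(R2) Sampling by equators** (Klartag & Regev, 2011, Theorem 5.1). Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^m$, and let $\sigma_H$ be the uniform law on its intersection with a uniformly random hyperplane $H$ through the origin. For measurable $A$ with $\sigma(A)>0$ and $0<t<1$,
$$\Pr\big(|\sigma_H(A\cap H)/\sigma(A)-1|\ge t\big)\le C\exp\big(-cmt/\log(2/\sigma(A))\big).$$

**(R3) The Funk–Hecke and Laplace formulas** (Müller, 1966). Let $\psi=\sum_k\psi_k$ be the expansion in spherical harmonics of a square-integrable function on the sphere of radius $\sqrt m$ in $\mathbb R^m$. If $O$ is a Haar-distributed orthogonal matrix and $x,x'$ lie on this sphere, then
$$\operatorname E\psi(Ox)\psi(Ox')=\sum_k\|\psi_k\|_2^2\,P_k(\langle x,x'\rangle/m),\qquad P_k(\tau)=\operatorname E\big(\tau+\mathrm i\sqrt{1-\tau^2}\,\vartheta\big)^k.$$
Here $\vartheta$ is one coordinate of a uniform unit vector in $\mathbb R^{m-1}$.

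**(R4) Nazarov's inequality** (Chernozhukov et al., 2017). If $(Z_1,\dots,Z_k)$ is centred Gaussian with all variances at least $\sigma^2>0$, then
$$\Pr\big(x<\max_jZ_j\le x+\delta\big)\le(\delta/\sigma)\big(\sqrt{2\log k}+2\big).$$

### A.1 Balanced Relabellings as Reflections

Let $\mathcal E=\{x\in\{\pm1\}^N:\prod_ix_i=1\}$, and let $\varepsilon$ be uniform on this group. Any $N-1$ of its coordinates are independent signs. Since $sw\in\mathcal E$ for $w\in\mathcal W$, we can define for functions $f$ on $\mathcal E$
$$\mathcal Kf(x)=\operatorname E_wf(xsw),\qquad \mathcal K_2f(x)=-\frac1{N-1}\sum_{i<j}s_is_jx_ix_j\operatorname E[f(\varepsilon)\varepsilon_i\varepsilon_j].$$

The next statement is a counterpart of (R2) on the cube. Klartag and Regev (2011, Section 2) sketch such a version, following the method of Kahn et al. (1988), and point out the parity obstruction. We give a full proof because we need explicit constants and the second-order term.

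**Proposition 9.** *Let $f:\mathcal E\to[0,1]$ have mean $a$. Then $\operatorname{Var}(\mathcal Kf(\varepsilon))\le1/(4(N-1)^2)$.*

*Suppose also that $1\le A\le B$, $a\ge2e^{-A}$ and $\theta=eAB/m\le1/2$. Then each of the four events*
$$\pm(\mathcal Kf-a)>8\theta a,\qquad \pm(\mathcal Kf-a-\mathcal K_2f)>10\theta^2a$$
*has probability at most $2e^{-B}$.*

*Proof.* Let $\chi_J(x)=\prod_{i\in J}x_i$. On $\mathcal E$ we have $\chi_J=\chi_{J^c}$, and apart from this identification the characters are orthonormal. For $0\le k\le m$, let $\Pi_k$ be the projection onto the span of the $\chi_J$ with $|J|=k$. These projections give an orthogonal decomposition of $L^2(\mathcal E)$.

We have $\mathcal K\chi_J=\chi_J(s)\lambda_{|J|}\chi_J$, where $\lambda_{|J|}=\operatorname E_w\chi_J(w)$. Expanding $\prod_i(1+zw_i)=(1-z^2)^m$ shows that $\lambda_k=0$ for odd $k$ and
$$\lambda_{2j}=(-1)^j\binom mj\Big/\binom{2m}{2j}=(-1)^j\prod_{i=1}^j\frac{2i-1}{N-2i+1}.$$
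Hence $|\lambda_{2j}|\le1/(N-1)$ for $1\le j\le m/2$, which proves the variance bound. From $\binom{2m}{2j}\ge\binom mj^2$ we also obtain
$$|\lambda_{2j}|\le\binom mj^{-1}\le(j/m)^j.$$
The condition on $\theta$ implies $m\ge6$, so that $\mathcal K_2=\mathcal K\Pi_2$.

Extend $f$ by zero to a function $\tilde f$ on the whole cube. It has mean $a/2$, and $\|\Pi_kf\|_2\le2\|\tilde f^{=k}\|_2$. As $\|\tilde f\|_{1+\rho}\le(a/2)^{1/(1+\rho)}\le(a/2)^{1-\rho}$, (R1) gives
$$\|\Pi_{2j}f\|_2\le a\rho^{-j}e^{\rho A},\qquad0<\rho\le1.\tag{2}$$

Let $g$ be the indicator of a set of probability $b\ge2e^{-B}$. Then (2) holds for $g$ with $(b,B)$ in place of $(a,A)$, and
$$|\operatorname E\,g(\mathcal Kf-a)|\le\sum_{1\le j\le m/2}|\lambda_{2j}|\,\|\Pi_{2j}f\|_2\,\|\Pi_{2j}g\|_2.$$
For $j\le B$, take $\rho=1/A$ for $f$ and $\rho=j/B$ for $g$. The $j$-th term is then at most
$$(j/m)^j\cdot eaA^j\cdot b(eB/j)^j=e\,ab\,\theta^j.$$
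Put $j_0=\lfloor B\rfloor+1\in[2,2B]$. By the Cauchy–Schwarz inequality and $\sqrt{ab}\ge e^{-B}$, the terms with $j\ge j_0$ sum to at most
$$(j_0/m)^{j_0}\sqrt{ab}\le ab\,(ej_0/m)^{j_0}\le ab\,(2\theta)^{j_0}\le4\theta^2ab.$$
The whole sum is thus at most $(2e+2)\theta ab\le8\theta ab$. Without the term $j=1$, it is at most $(2e+4)\theta^2ab\le10\theta^2ab$. If one of the four events had probability above $2e^{-B}$, its indicator would contradict these bounds. $\square$

### A.2 Proofs of Theorem 2 and Corollaries 3 and 5

*Proof of Theorem 2.* Let $(\zeta,\varepsilon)$ be uniform on $\{\pm1\}^{n_1}\times\mathcal E$ and independent of the data. By (A1), we may apply the test to $(\zeta\mathbf D,\varepsilon y)$ instead of $(\mathbf D,y)$. We condition on $(\mathbf D,y)$ and define
$$F(\xi,x)=\Psi\Big(\xi\mathbf D,\sum_ix_is_iy_i\Big).$$
The observed statistic is $F(\zeta,\varepsilon)$, and its permutation version is $F(\xi\zeta,\varepsilon sw)$.

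For $u\in(0,1)$, let $q$ be the upper $u$-quantile of $F(\zeta,\varepsilon)$, and let $f(x)=\Pr(F(\xi,x)\ge q)$. This function has mean $u$. On the event $F(\zeta,\varepsilon)\ge q$, which has probability $u$, we have $p\le\mathcal Kf(\varepsilon)$. On its complement, $p\ge\mathcal Kf(\varepsilon)$. Consequently,
$$u-\Pr(\mathcal Kf>\alpha)\le\Pr(p\le\alpha)\le u+\Pr(\mathcal Kf\le\alpha).\tag{3}$$
Whenever a value of $u$ chosen below lies outside $(0,1)$, the corresponding bound is trivial.

For the first part, take $u=\alpha\pm\delta$. Chebyshev's inequality gives
$$\operatorname{err}(\alpha)\le\delta+\frac1{4(N-1)^2\delta^2},$$
and we choose $\delta^3=1/(2(N-1)^2)$.

For the second part, take $A=\log(4/\alpha)$ and $B=\log(4m/\alpha)$. Then $\theta=e\,r_m(\alpha)<1/32$, and Proposition 9 applies to every $u\ge\alpha/2$, with $2e^{-B}=\alpha/(2m)$. The choice $u=\alpha(1+12\theta)$ satisfies $u(1-8\theta)>\alpha$. The choice $u=\alpha(1-8\theta)$ satisfies $u(1+8\theta)\le\alpha$. Therefore (3) yields
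$$\operatorname{err}(\alpha)\le12\theta\alpha+\frac{\alpha}{2m}\le36\,\alpha\,r_m(\alpha).$$

For the third part, we may assume that $m$ is large. If $\alpha\ge1/m$, the second part applies, and $\alpha r_m(\alpha)\le C\log m/m$. If $\alpha<1/m$, then $\Pr(p\le\alpha)\le\Pr(p\le1/m)\le2/m$. $\square$

Let $Q(t)=\sum_iy_i^2(t)$. Sign changes do not affect $Q$, so the proof remains valid if $\Psi$ also depends on $Q$.

*Proof of Corollary 3.* The block means are independent and symmetric, so (A1) is preserved. Let $k$ be the size of a uniformly chosen block. The covariance is multiplied by $\operatorname E[k]\operatorname E[1/k]$. If $k_0$ is the smallest block size, then $x=k/k_0$ lies in $[1,2]$, so $x+2/x\le3$. The inequality of arithmetic and geometric means gives $\operatorname E[x]\operatorname E[2/x]\le9/4$. $\square$

By (1), a statistic of monotone type has the form
$$M(\xi,w)=\Psi\big(\xi\mathbf D,\Delta_w/\sqrt V\big),\qquad\Psi(\mathbf D,z)=\Phi\big(\mathbf D,(h(z_t^2))_t\big),\tag{4}$$
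where $\Psi$ is non-decreasing in each $|z_t|$.

*Proof of Corollary 5.* We have $V=Q-(\sum_iy_i)^2/N\le Q$. Hoeffding's inequality for sums of independent signs gives
$$\Pr\big(V(t)<(1-b)Q(t)\big)\le2e^{-Nb/2}=\frac{\alpha}{dm}.$$
Outside an event of probability $\alpha/m$, the corrected observed statistic is therefore at most $\Psi(\mathbf D,\Delta_s/\sqrt Q)$. Every permuted statistic is at least $\Psi(\xi\mathbf D,\Delta_w/\sqrt Q)$. Hence the corrected $p$-value is at least the $p$-value of the latter statistic, to which Theorem 2 applies. Finally, $1/m\le r_m(\alpha)$. $\square$

### A.3 Proof of Theorem 4

The preceding argument shows that studentization acts like a small dilation of the mean difference. To bound its effect, we compare the permutation quantile with a threshold that is independent of $\Delta_s$.

Let $\mathbb S\subset\mathbb R^m\times\mathbb R^m$ be the product of two spheres of radius $\sqrt m$, so that $\mathcal W\subset\mathbb S$. Let $\mathbb S_0$ consist of those $v=(v_1,v_2)\in\mathbb S$ for which $v_1$ and $v_2$ are orthogonal to $\mathbf 1$. Let $O=\operatorname{diag}(O_1,O_2)$, where $O_1,O_2$ are independent Haar-distributed orthogonal matrices.

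**Proposition 10.** *Let $\varphi:\mathbb S\to[0,1]$ be measurable with mean $\bar\varphi$. With probability at least $1-C/m$, the averages of $\varphi(Ov)$ over $v\in\mathcal W$ and over $v\in\mathbb S_0$ both differ from $\bar\varphi$ by at most $\delta_m=C\log m/m$.*

*Proof.* We may assume that $m$ is large.

*The average over $\mathcal W$.* The matrix $O\operatorname{diag}(\varepsilon)$ has the same law as $O$. With $f(x)=\varphi(O(xs))$, the average is therefore distributed as $\mathcal Kf(\varepsilon)$. Given $O$, apply Proposition 9 with $A=2$ and $B=\log m$ to whichever of $f$ and $1-f$ has mean at least $1/2$. Except with probability $4/m$, the value $\mathcal Kf(\varepsilon)$ is within $16e\log m/m$ of the average of $\varphi(Ox)$ over $x\in s\mathcal E$.

The set $s\mathcal E$ is the union of two products $\mathcal C_1\times\mathcal C_2$ of parity classes of $\{\pm1\}^m$. Consider one class $\mathcal C$ and a function $\psi$ on one sphere with values in $[0,1]$. By (R3), the average of $\psi(O_1x)$ over $x\in\mathcal C$ has variance
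$$\sum_{k\ge1}\|\psi_k\|_2^2\operatorname EP_k(\tau),$$
where $\tau=\langle x,x'\rangle/m$ for independent uniform $x,x'\in\mathcal C$. For $m\ge7$, the first six moments of $\tau$ are those of an average of $m$ independent signs. Hence:

- $\operatorname EP_k(\tau)=0$ for $k=1,3,5$, and also for $k=2$, because $P_2(\tau)=(m\tau^2-1)/(m-1)$.
- For $k=4$,
$$\operatorname EP_4(\tau)=\operatorname E\Big[\tau^4-\frac{6\tau^2(1-\tau^2)}{m-1}+\frac{3(1-\tau^2)^2}{m^2-1}\Big]=\frac{3-6+3}{m^2}+O(m^{-3}).$$
- For $k\ge6$, the complex number in (R3) has modulus at most one. Thus $\operatorname E|P_k(\tau)|\le\operatorname E(\tau^2+\vartheta^2)^3\le Cm^{-3}$.

The variance is therefore at most $Cm^{-3}$. Let $\mathcal A_i$ average the $i$-th argument over $O_i\mathcal C_i$, and let $\operatorname E_i$ integrate it over the sphere. Then
$$\mathcal A_1\mathcal A_2\varphi-\bar\varphi=\mathcal A_1(\mathcal A_2-\operatorname E_2)\varphi+(\mathcal A_1-\operatorname E_1)\operatorname E_2\varphi.\tag{5}$$
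By independence and Minkowski's inequality, both terms have $L^2$-norm at most $Cm^{-3/2}$. The left-hand side thus exceeds $1/m$ in absolute value with probability at most $C/m$.

*The average over $\mathbb S_0$.* Let $\mathcal R\psi(x)$ be the average of $\psi$ over the equator orthogonal to $x$. Apply (R2) to a set $A$ or to its complement, whichever has measure at least $1/2$. This gives
$$\Pr\big(|\mathcal R\mathbb 1_A-\sigma(A)|\ge t\big)\le Ce^{-cmt},\qquad 0<t<1.$$
Hence $\|\mathcal R\psi-\operatorname E\psi\|_k\le Ck/m$ for $k\ge1$ and every indicator $\psi$. Integration over level sets extends this to all $\psi$ with values in $[0,1]$.

The average over $\mathbb S_0$ equals $\mathcal R_1\mathcal R_2\varphi(O_1\mathbf 1,O_2\mathbf 1)$. Since $\mathcal R_1$ is a contraction in $L^k$, the decomposition (5) with $\mathcal R_i$ in place of $\mathcal A_i$ bounds its $L^k$-distance from $\bar\varphi$ by $Ck/m$. Markov's inequality with $k=\log m$ completes the proof. $\square$

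From now on, $L=\log(dm)$.

**Proposition 11.** *Let $Z$ be a centred Gaussian vector in $\mathbb R^d$, let $1\le\mu\le\sqrt2$, and let $A$ be a Borel set. Then*
$$|\Pr(\mu Z\in A)-\Pr(Z\in A)|\le\sqrt d\,(\mu^2-1).$$
*If $A$ is a product of intervals symmetric about zero, the difference is also at most $CL(\mu-1)+2/m$.*

*Proof.* The Kullback–Leibler divergence of the law of $\mu Z$ from that of $Z$ is at most
$$\frac d2(\mu^2-1-\log\mu^2)\le \frac d4(\mu^2-1)^2.$$
Pinsker's inequality gives the first bound.

For the second, let $b_t$ be the half-lengths of the intervals. The difference is at most
$$\Pr\big(1/\mu\le\max_t|Z_t|/b_t\le1\big),$$
where the maximum is over the $t$ with $0<b_t<\infty$. The probability that some coordinate with $\operatorname{Var}(Z_t/b_t)\le1/(4L)$ reaches $1/\mu$ is at most $2de^{-L}=2/m$. To the remaining variables $\pm Z_t/b_t$ we apply (R4) with $\sigma=1/(2\sqrt L)$. $\square$

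We also need a tail bound. For $m\ge3$, let $H$ be the survival function of the $\operatorname{Beta}(1/2,(m-1)/2)$ law. Its density is proportional to $x^{-1/2}(1-x)^{(m-3)/2}$. Comparing the density at two points a distance $z$ apart gives
$$H(x+z)\le(1-z)^{(m-3)/2}H(x),\qquad x\ge0,\quad0\le z<1.\tag{6}$$

*Proof of Theorem 4.* Put $\epsilon_m=\sqrt dL/m$ for the first part and $\epsilon_m=L^2/m$ for the second. We may assume that $m$ is large and $L/m$ is small, since otherwise the assertion is trivial.

*Step 1: the denominators.* Let $R(t)$ be the within-group sum of squares of the observed assignment. Almost surely, $0<R\le V\le Q$. Put $\lambda=e^{2L/m}$, so that $\lambda^3\le\sqrt2$.

Fix $t$ and a group with positive variance at $t$. The share of the group mean in the uncentred sum of squares of that group has survival function $H$. By (6) with $x=0$, this share exceeds $1-\lambda^{-2}$ with probability at most $\lambda^{-(m-3)}\le e^{-L}$. Hence, with probability at least $1-2/m$,
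$$R\le V\le Q\le\lambda^2R\quad\text{on }\mathcal T.\tag{7}$$

*Step 2: comparison of quantiles.* Write $\Delta_v=\sum_iv_iy_i$ for $v\in\mathbb S$. With $\Psi$ from (4) and $x>0$, define
$$M_x(\xi,v)=\Psi\big(\xi\mathbf D,x\Delta_v/\sqrt Q\big),\qquad\hat M_x(\xi,v)=\Psi\big(\xi\mathbf D,x\Delta_v/\sqrt R\big).$$
Their values at $(\mathbf 1,s)$ are denoted by $M_x^{\rm obs}$ and $\hat M_x^{\rm obs}$. Under (7), monotonicity gives
$$M_1\le M\le M_\lambda,\qquad\hat M_{1/\lambda}\le M\le\hat M_1,\qquad M_x\le\hat M_x\le M_{\lambda x}.\tag{8}$$
Given the data, and with $\xi$ uniform, we use the following upper $\beta$-quantiles:

- $q(\beta)$ and $q_x(\beta)$ for $M$ and $M_x$, with $v$ uniform on $\mathcal W$;
- $q_x^0(\beta)$ and $\hat q_x(\beta)$ for $M_x$ and $\hat M_x$, with $v$ uniform on $\mathbb S_0$.

By (A1) and (A2), we can represent the data as $(\zeta\mathbf D^\circ,O^\top y^\circ)$. Here $(\mathbf D^\circ,y^\circ)$ has the law of the data and is independent of $O$ and of the uniform signs $\zeta$. In this representation, $Q=Q^\circ$ and $\Delta_v=\Delta^\circ_{Ov}$. Let $c_x(\beta)$ be the upper $\beta$-quantile of $M_x^{\rm obs}$ given $(\mathbf D^\circ,y^\circ)$. Then
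$$\Pr\big(M_x^{\rm obs}\ge c_x(\beta)\big)=\beta.\tag{9}$$

The vector $Os$ is uniform on $\mathbb S$. Given $(\mathbf D^\circ,y^\circ)$, the function
$$\varphi(v)=\Pr\big(\Psi(\xi\mathbf D^\circ,x\Delta_v^\circ/\sqrt Q)\ge c_x(\beta')\big)$$
therefore has mean $\beta'$. The average of $\varphi(Ov)$ over $\mathcal W$ or $\mathbb S_0$ is the corresponding resampling probability of $M_x\ge c_x(\beta')$. Write $\delta=\delta_m$, and apply Proposition 10 with $\beta'=\beta\pm2\delta$. For fixed $x$ and $\beta$, with probability at least $1-C/m$,
$$c_x(\beta+2\delta)\le q_x(\beta)\le c_x(\beta-2\delta),\qquad c_x(\beta+2\delta)\le q_x^0(\beta)\le c_x(\beta-2\delta).\tag{10}$$
Each inequality is asserted when its levels lie in $(0,1)$.

*Step 3: dilation.* The quantile $\hat q_x(\beta)$ and the function $R$ depend only on $\mathbf D$ and the within-group residuals. By Gaussianity, $\Delta_s$ is independent of these. Given them and $\upsilon$, the vector $\Delta_s/\sqrt R$ is centred Gaussian and the quantile is fixed. Proposition 11 yields
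$$\big|\Pr(\hat M_{x'}^{\rm obs}\ge\hat q_x(\beta))-\Pr(\hat M_{x''}^{\rm obs}\ge\hat q_x(\beta))\big|\le C\epsilon_m\qquad\text{if }1\le x'/x''\le\lambda^3.\tag{11}$$
For the statistic $S$, we use the second bound of that proposition. It applies because the set of $z$ for which $\Psi(\mathbf D,z)$ stays below a threshold is then a product of symmetric intervals.

*Step 4: the upper bound.* We may assume that $\alpha+6\delta<1$. Put $q^-=\hat q_{1/\lambda}(\alpha+4\delta)$. By (8) and (10), with probability at least $1-C/m$,
$$q(\alpha)\ge q_1(\alpha)\ge c_1(\alpha+2\delta)\ge q_1^0(\alpha+4\delta)\ge q^-\ge q^0_{1/\lambda}(\alpha+4\delta)\ge c_{1/\lambda}(\alpha+6\delta).$$
Together with (8), (11) and (9), this gives
$$\begin{aligned}
\Pr(p\le\alpha)&\le\Pr(\hat M_1^{\rm obs}\ge q^-)+C/m\\
&\le\Pr(\hat M^{\rm obs}_{1/\lambda^2}\ge q^-)+C\epsilon_m\\
&\le\Pr\big(M^{\rm obs}_{1/\lambda}\ge c_{1/\lambda}(\alpha+6\delta)\big)+C\epsilon_m=\alpha+6\delta+C\epsilon_m.
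\end{aligned}$$

*Step 5: the lower bound.* We may assume that $\alpha>6\delta$. Put $q^+=\hat q_\lambda(\alpha-4\delta)$. With probability at least $1-C/m$,
$$q(\alpha)\le q_\lambda(\alpha)\le c_\lambda(\alpha-2\delta)\le q^0_\lambda(\alpha-4\delta)\le q^+\le q^0_{\lambda^2}(\alpha-4\delta)\le c_{\lambda^2}(\alpha-6\delta).$$
As before,
$$\begin{aligned}
\Pr(p\le\alpha)&\ge\Pr(\hat M_{1/\lambda}^{\rm obs}\ge q^+)-C/m\\
&\ge\Pr(\hat M^{\rm obs}_{\lambda^2}\ge q^+)-C\epsilon_m\\
&\ge\Pr\big(M^{\rm obs}_{\lambda^2}\ge c_{\lambda^2}(\alpha-6\delta)\big)-C\epsilon_m=\alpha-6\delta-C\epsilon_m.
\end{aligned}$$
Since $\delta\le C\epsilon_m$, the theorem follows. $\square$

### A.4 Proof of Theorem 6

We first construct a scalar example and then express its statistic as a supremum norm. Throughout, $m$ is large and the constant $c$ of the theorem is small.

*Binomial tails.* Let $Z(x)=\sum_{i\le m}x_i$ and $\pi(z)=\Pr(|Z(\varepsilon)|\ge z)$. For $z\ge0$ of the same parity as $m$,
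$$\frac{\Pr(Z=z+2)}{\Pr(Z=z)}=\frac{m-z}{m+z+2}.$$
For $z\le m/3$, this gives $\pi(z+2)\ge\pi(z)/4$. Multiplying these ratios, starting from the central term of order $m^{-1/2}$, and summing $\lfloor\sqrt m\rfloor$ consecutive terms, we also get $\pi(z)\ge c_0e^{-C_0z^2/m}$ in this range. Moreover, $\pi(m/4)\le2e^{-m/32}$ by Hoeffding's inequality. For every $\beta\in[e^{-\sqrt m},c_1]$, the smallest admissible $z$ with $\pi(z)\le\beta$ thus satisfies
$$\beta/4\le\pi(z)\le\beta,\qquad z^2/m\ge\max\{2,\,c_2\log(1/\beta)\}.\tag{12}$$

Put $\ell=\log(4/\alpha_0)$ and $r=r_m(\alpha_0)\in[1/m,c]$. Choose $z_1$ by (12) for $\beta=\alpha_0$, and let $a=\pi(z_1)$. Choose $z_2$ for $\beta=a\sqrt r$, and let $b=\pi(z_2)$. Both choices are possible because $\ell\le\sqrt{cm}$, and we have $z_1<z_2$. Furthermore, $\log(1/\alpha_0)\ge\ell/2$ and
$$\log\frac1{a\sqrt r}\ge\frac{\ell+\log m}2-\log(\ell+\log m)\ge\frac{\ell+\log m}4.$$
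It follows that $z_1^2z_2^2/m^3\ge c_2^2r/8$.

*The scalar example.* Let $y_i=\varepsilon_i$ for $i\le m$ and $y_i=0$ otherwise. Then $\Delta_s=Z(\varepsilon)$ and $\Delta_w=Z(\varepsilon sw)$. We use the statistic $\psi(\Delta_w)$, where
$$\psi(z)=\begin{cases}0,&|z|<z_1,\\2,&z_1\le|z|<z_2,\\1,&|z|\ge z_2.\end{cases}$$
Let $f=\mathbb 1\{|Z|\ge z_1\}$ and $g=\mathbb 1\{|Z|\ge z_2\}$. Apply Proposition 9 with $B=3(\ell+\log m)$, taking $A=2\ell$ for $f$ and $A=B$ for $g$. For $f$, this gives $\theta=6er$. For $g$, it gives $\theta\le18e(r+\log^2m/m)\le1/16$. Outside an event of probability $4e^{-B}\le4a/m^3$, we therefore have
$$\mathcal Kf\le a+\mathcal K_2f+Cr^2a,\qquad\mathcal Kg\ge b/2\ge a\sqrt r/8.\tag{13}$$

The function $f$ is symmetric in the first $m$ coordinates and does not depend on the others. Hence
$$\mathcal K_2f(x)=-\frac{Z(x)^2-m}{2(N-1)}\cdot\frac{\operatorname E[f\,(Z^2-m)]}{m(m-1)}.$$
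By (12), this is non-positive if $|Z(x)|\ge z_1$. If $|Z(x)|\ge z_2$, it is at most $-az_1^2z_2^2/(16m^3)\le-c_3ar$.

Set $\alpha=a(1-c_3r/2)\in[\alpha_0/8,\alpha_0]$, and suppose that (13) holds.

- If $|Z(\varepsilon)|\ge z_2$, then $p^+=\mathcal Kf\le a(1-c_3r+Cr^2)\le\alpha$.
- If $z_1\le|Z(\varepsilon)|<z_2$, then $p^+=\mathcal Kf-\mathcal Kg\le a(1+Cr^2-\sqrt r/8)\le\alpha$.

Thus $\Pr(p^+\le\alpha)\ge a(1-4/m^3)$.

*The supremum norm.* Let $J_1,\dots,J_m$ be independent of $\varepsilon$ and of each other, and uniform on $\{1,\dots,k\}$. Take $k$ so large that they are distinct except with probability $a/m^3$. Let $\mathcal T$ be the set of $t\in\{0,\pm1\}^k$ with exactly $m$ non-zero entries. For $i\le m$, define
$$y_i(t)=\Big(1+\frac{\psi(\sum_jt_j)}{2m}\Big)\varepsilon_it_{J_i},$$
and let $y_i=0$ for $i>m$. These curves are bounded, independent, symmetric and identically distributed within groups.

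Suppose that the $J_i$ are distinct. Let $v\in\mathcal T$ have the entries $w_i\varepsilon_i$ in the positions $J_i$. Then $|\langle t,v\rangle|\le m-1$ unless $t=\pm v$. Since $(m-1)(1+1/m)<m$,
$$\max_t|\Delta_w(t)|=m+\psi(Z(\varepsilon sw))/2.$$
The $p$-value is therefore the one from the scalar example. As $r\ge1/m$,
$$\Pr(p^+\le\alpha)\ge a(1-5/m^3)\ge\alpha(1+c_3r/4).$$
The assertion follows from $r_m(\alpha)\le4r$. $\square$

### A.5 Proofs of Theorem 7 and Proposition 8

*Proof of Theorem 7.* Let the curves of the first group have independent standard normal coordinates, and let those of the second group vanish. By Markov's inequality, it suffices to show that $\operatorname Ep^+\to0$.

Fix a grid point. Let $u$ be the vector of the $m$ first-group values, scaled to length one, so that $u$ is uniform on the unit sphere. For $w\in\mathcal W$, put
$$a=\frac1{\sqrt m}\sum_{i\le m}w_iu_i,\qquad b=\frac1{\sqrt m}\sum_{i\le m}u_i,\qquad\rho=\frac1m\sum_{i\le m}w_i.$$
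By (1),
$$\frac{U_w}N=\frac{a^2}{2-b^2},\qquad T_w^2=\frac{(N-2)a^2}{2-a^2-b^2}.$$
For $w=s$, we have $a=b$ and $\rho=1$. For uniform $w$, we have $\operatorname E\rho^2\le1/m$. It is thus enough to prove that $\Pr(M(w)\ge M_{\rm obs})\to0$ uniformly over the $w$ with $|\rho|\le1/25$.

Let $Y$ be the squared length of the projection of $u$ onto a plane containing $\mathbf 1$ and $(w_1,\dots,w_m)$. Then
$$a^2\le Y,\qquad a^2+b^2\le(1+|\rho|)Y,\qquad\Pr(Y>x)=(1-x)^{(m-2)/2}.\tag{14}$$

*The supremum.* Repeating a coordinate does not change $S$, so we may assume that $\Lambda=\log d\le m^{2/3}$. Put $\omega=\Lambda/\sqrt m\to\infty$. Both $a^2$ and $b^2$ have survival function $H$. Define $\tau$ by $dH(\tau)=\omega$. By (6) and integration of the density over $[x,x+1/m]$, we have for $x\le1/2$
$$\frac cm(1-x-1/m)^{m/2}\le H(x)\le(1-x)^{(m-3)/2}.$$
Since $\Lambda/\log m\to\infty$, it follows that $\tau=(2+o(1))\Lambda/m\to0$.

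With probability at least $1-e^{-\omega}$, some grid point has $b^2>\tau$, that is, $U_s/N>\tau/(2-\tau)$. For $U_w/N$ to exceed this threshold at a given point, there are two possibilities.

- If $b^2\le\tau/2$, then $a^2>\tau+\tau^2/4$. By (6), this happens somewhere on the grid with probability at most $\omega e^{-(m-3)\tau^2/8}=\omega e^{-(1/2+o(1))\omega^2}$.
- If $b^2>\tau/2$, then $a^2+b^2>\tau+b^2(1-\tau/2)\ge5\tau/4$, so $Y>1.2\tau$. By (14), this happens somewhere with probability at most $de^{-0.6(m-2)\tau}=e^{-(0.2+o(1))\Lambda}$.

Both bounds tend to zero, which proves the first part.

*The integral.* We expand
$$\frac{a^2}{2-a^2-b^2}=\frac{a^2}2+\frac{a^2(a^2+b^2)}4+\frac{a^2(a^2+b^2)^2}{4(2-a^2-b^2)}.$$
By (14), the last term lies between $0$ and $Y^3/(2(1-Y))$, so its expectation is $O(m^{-3})$. The uniform law on the sphere has the moments
$$\operatorname Ea^2=\frac1m,\qquad\operatorname Ea^4=\frac3{m(m+2)},\qquad\operatorname Ea^2b^2=\frac{1+2\rho^2}{m(m+2)}.$$
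Consequently,
$$\operatorname ET_s^2-\operatorname ET_w^2=\frac{1-\rho^2}m+O(m^{-2}).$$
For every $w$, we also have $T_w^2\le mY/(1-Y)$, so $\operatorname ET_w^4\le C$ for large $m$. The grid points are independent. For $|\rho|\le1/25$, Chebyshev's inequality thus gives $\Pr(M(w)\ge M_{\rm obs})\le Cm^2/d\to0$. $\square$

*Proof of Proposition 8.* For the first part, we use the same Gaussian curves. Consider an assignment that moves $j$ curves from the first group to the second. Its mean difference has independent coordinates with variance
$$\frac{n_2-j}{n_2^2}+\frac j{n_3^2},$$
which is strictly decreasing in $j$. By the law of large numbers, the observed assignment is the unique maximizer with probability tending to one as $d\to\infty$. In that case $p^+=\binom N{n_2}^{-1}$.

For the second part, let $\mathcal T=\{\pm1\}^k$. Put $y_i(t)=\varepsilon_it_i$ for $i\le k$, with independent signs $\varepsilon_i$, and $y_i=0$ otherwise. Then
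$$U_w(t)=\frac{(\sum_{i\le k}w_i\varepsilon_it_i)^2}{k-(\sum_{i\le k}\varepsilon_it_i)^2/N}\le\frac{k^2}{k-k^2/N}.$$
Equality holds for some $t$ exactly when $w_1=\dots=w_k$, which is true for $w=s$. Hence $p^+=\Pr^*(w_1=\dots=w_k)\le2^{1-k}$. $\square$
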